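\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HG}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\atom}{\mathit{atom}}
\newcommand{\lc}{\mathsf{lc}}
\newcommand{\gc}{\mathsf{gc}}
\newcommand{\cc}{\mathsf{cc}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}

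\title{Tree Projections and Relaxation Algorithms: The Power of Semidefinite and Cohomological Consistency and the Size of Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conjunctive query can sometimes be decided just by making a set of views pairwise consistent. Greco and Scarcello proved that this works on all databases exactly when some core of the query has a tree projection with respect to the views. Constraint satisfaction offers much stronger consistency tests, based on semidefinite programming and on linear equations over the integers, and one may expect them to decide more queries.

This paper shows that two central tests of this kind do not. Requiring both an orthogonal vector solution and cohomological consistency on the views decides exactly the same queries as pairwise consistency. The result holds for arbitrary conjunctive queries and for arbitrary views that include the query atoms, with no bound on the arity. It extends to answers over output variables contained in a view. If the views are the joins of at most $k$ atoms, the queries decided are those whose core has generalized hypertree width at most $k$.

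The paper also shows that the smallest counterexamples have doubly exponential size in the worst case. If a query with $n$ variables has no core with a tree projection, then an explicit database with views of size $2^{2^{O(n^6)}}$ passes both tests and has no answer. Conversely, there are self-join-free cycle queries, with $O(n)$ views of arity $O(n)$, that have no tree projection and for which even pairwise consistency errs only on databases of size $2^{2^{\Omega(n)}}$.
\end{abstract}

\section{Introduction}

\subsection{Local Consistency and Tree Projections}

A collection of non-empty relations is \emph{locally consistent} if any two of them have the same projection on their common variables. This state is reached in polynomial time by repeated semijoins, unless some relation becomes empty. Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY} showed that the acyclic schemas are those where local consistency forces every tuple to take part in the join.

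For a cyclic query $Q$, one may add further relations over the variables of $Q$, called \emph{views}, and enforce consistency on them too. Let $\HG_Q$ and $\HG_\V$ be the hypergraphs of $Q$ and of the set $\V$ of views. A \emph{tree projection}~\cite{GS84,SS93} is an acyclic hypergraph that covers $\HG_Q$ and is covered by $\HG_\V$. Bounded treewidth and bounded generalized hypertree width correspond to particular choices of $\V$.

Greco and Scarcello~\cite{GS12,GS17} determined when this approach is correct. Local consistency of the views guarantees an answer, on every legal database, if and only if some core of $Q$ has a tree projection. Here, ``legal'' means that the views standing for the query atoms are properly initialized. They also characterized the sets $O$ of output variables on which locally consistent views contain only correct tuples. These are the \emph{tp-covered} sets, defined through the cores of $Q$ extended with a fresh atom over $O$.

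\subsection{Stronger Forms of Consistency}

Semijoins only record whether a tuple is present. Stronger algorithms give weights to the tuples, and require any two views to have the same marginal weights on their common variables.

Non-negative real weights lead to linear programs of Sherali--Adams type. Vector weights, orthogonal within each view, lead to a semidefinite relaxation (see, e.g.,~\cite{CZ23}). Integer weights lead to affine relaxations, which detect parity obstructions. These ingredients have been combined in several ways~\cite{BGWZ,CZ24,DO}. In particular, the \emph{cohomological consistency} of \'O~Conghaile~\cite{OC} asks, for every tuple of every view, for an integer solution that selects exactly that tuple in that view.

We call a database \emph{combined consistent}, written $\cc(\V,\DB)$, if its views are cohomologically consistent and also have a vector solution in which no tuple gets the zero vector. Apart from the marginal equations, no condition is put on vectors of different views. Definition~\ref{def:cc} gives the details.

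\subsection{Two Questions About Consistency and Tree Projections}

\noindent\textbf{(Q1) Does combined consistency decide more queries than local consistency?}
The counterexamples in~\cite{GS12} come from the finite controllability of inclusion dependencies~\cite{Ros}, which guarantees local consistency only. The closest results we know are the following.

\begin{itemize}
\item[--] For the views over all sets of $k$ variables, the power of local consistency is given by the treewidth of the core~\cite{DKV,ABD}. Carbonnel, Romero, and \v{Z}ivn\'y~\cite{CRZ} determined the exact power of each Sherali--Adams level, even for valued structures. Their result concerns linear programming and this specific kind of views.

\item[--] Acyclicity characterizes the passage from local to global consistency for probability distributions~\cite{Vor}, for bags~\cite{AK21}, and for relations over many positive monoids~\cite{AK23}. These results involve neither additional views nor self-joins.

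\item[--] Level lower bounds are known for hierarchies that use semidefinite programming or cohomological consistency~\cite{CZ24,CNP,CN,LP,CGP}. They fix the database, i.e., the template, and construct hard queries. In (Q1), the query and the views are given, and a hard database has to be found.
\end{itemize}

\noindent\textbf{(Q2) How large is the smallest database on which consistency gives a wrong answer?}
A query without a tree projection might still be answered correctly on all databases of realistic size. For local consistency, the hypergraph covers of B\'ar\'any, Gottlob, and Otto~\cite{BGO} provide a doubly exponential upper bound. We know of no earlier lower bound of this order, and of no counterexamples at all for combined consistency over arbitrary views.

\subsection{Contribution}

Throughout, the views include one for each query atom, and databases are legal.

\medskip
\noindent\textbf{(Q1)} The answer is negative. For the decision problem, we prove:

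\begin{center}\fbox{\parbox{0.88\textwidth}{\em
For every query $Q$ and view system $\V$, these conditions are equivalent:
\begin{enumerate}
\item[(1)] Every database with $\cc(\V,\DB)$ has $Q^{\DB}\neq\emptyset$.
\item[(2)] Some core of $Q$ has a tree projection with respect to $\HG_\V$.
\end{enumerate}}}\end{center}

The implication from (1) to (2) strengthens the hard direction of the theorem of Greco and Scarcello, since (1) only speaks about combined consistent databases. Their characterizations of correct output tuples and of global consistency are strengthened in the same way (Theorem~\ref{thm:main} and Corollary~\ref{cor:global}). In fact, a single database is a counterexample for all output sets that are not tp-covered.

\medskip
\noindent\textbf{(Q1: Decomposition Methods)} On the joins of at most $k$ atoms, combined consistency decides $Q$ exactly when the core of $Q$ has generalized hypertree width at most $k$. If atoms have at most $k$ variables, then cohomological $k$-consistency decides $Q$ exactly when the core has treewidth less than $k$. Adding the vector test does not gain even one unit of width.

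\medskip
\noindent\textbf{(Q2)} Doubly exponential size is always sufficient and sometimes necessary:

\begin{center}\fbox{\parbox{0.88\textwidth}{\em
\begin{enumerate}
\item[(a)] If $Q$ has $n$ variables and (2) fails, then (1) fails on a database whose views have $2^{2^{O(n^6)}}$ tuples each.
\item[(b)] For each $k\geq1$, some self-join-free cycle query with $6k+3$ variables and $3k+2$ additional views has no tree projection, although every locally consistent database without an answer has at least $2^{2^k}$ tuples.
\end{enumerate}}}\end{center}

For instance, there is a cycle query on $51$ variables, with suitable views, that has no tree projection and is nevertheless decided by semijoins on all databases with fewer than $2^{256}$ tuples.

\medskip
\noindent\textbf{Techniques.} The counterexamples are built in two stages, without the chase or finite controllability. The first stage produces relations with uniform degrees that exclude all unwanted cyclic patterns. Its plan comes from the theory of extending partial automorphisms~\cite{HL}: cliques are removed by Tseitin-style counting~\cite{Tse}, in the spirit of Hodkinson and Otto~\cite{HO}, and chordless cycles are unwound repeatedly, as done by Hubi\v{c}ka, Kone\v{c}n\'y, and Ne\v{s}et\v{r}il~\cite{HKN}. We do not claim the mere existence of such relations as new. Our contribution to this stage is a low-rank encoding over finite fields, which avoids paying one exponential for each round of unwinding.

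The second stage, called \emph{dilution}, supplies the vector and the integer solutions. Its analysis uses an approximately orthogonal decomposition of Efron--Stein type, a tool known from high-dimensional expanders~\cite{GLL}, and a standard nerve argument~\cite{Bjo}. The lower bound squares a size at each of $k$ levels. It was suggested by the doubly exponential growth of certain flag complexes without induced squares~\cite{CKV}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:power} proves the characterization, together with the upper bound. Section~\ref{sec:methods} specializes it to decomposition methods, and Section~\ref{sec:size} proves the lower bound. Section~\ref{sec:conclusion} lists some remaining problems.

\section{Preliminaries}\label{sec:prelim}

We use the framework of~\cite{GS12}. We write $[m]$ for $\{1,\dots,m\}$ and $S-x$ for $S\setminus\{x\}$. A \emph{tuple} over a set $S$ of variables is a function with domain $S$. Restrictions of tuples and projections of relations are denoted by $t[T]$ and $R[T]$.

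\medskip\noindent\textbf{Hypergraphs and Tree Projections.}
A hypergraph is \emph{acyclic} if it has a \emph{join tree}, that is, a tree on its hyperedges in which the hyperedges containing any given node form a subtree. Its \emph{Gaifman graph} links two nodes when they share a hyperedge. A graph is \emph{chordal} if it has no chordless cycle of length at least four.

\begin{fact}[\cite{BFMY}]\label{fact:chordal}
A hypergraph is acyclic if and only if its Gaifman graph is chordal and every clique of that graph is contained in a hyperedge.
\end{fact}

We write $\HG_1\leq\HG_2$ if every hyperedge of $\HG_1$ lies in a hyperedge of $\HG_2$. A \emph{tree projection} of $\HG_1$ with respect to $\HG_2$ is an acyclic $\HG_a$ with $\HG_1\leq\HG_a\leq\HG_2$. A hypergraph has \emph{treewidth} less than $k$ if it has a tree projection with respect to the sets of at most $k$ nodes. It has \emph{generalized hypertree width} at most $k$ if it has one with respect to the unions of at most $k$ of its hyperedges.

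\medskip\noindent\textbf{Queries and Cores.}
A (conjunctive) \emph{query} $Q$ is a finite conjunction of atoms. Constants, repeated variables, and repeated relation symbols are allowed. The hyperedges of $\HG_Q$ are the sets $\vars(q)$ of variables of its atoms $q$. Databases are finite. The set $Q^{\DB}$ of \emph{answers} consists of the tuples over $\vars(Q)$ that turn every atom into a fact of $\DB$.

Homomorphisms fix constants. A \emph{core} of $Q$ is a minimal subquery to which $Q$ has a homomorphism. We use these standard facts: every endomorphism of a core is an automorphism; $Q$ retracts onto each of its cores; and the cores of $Q$ are exactly the subqueries isomorphic to any one of them.

\medskip\noindent\textbf{Views and Faces.}
A \emph{view system} for $Q$ is a finite set $\V$ of atoms over $\vars(Q)$, each with its own fresh relation symbol and without constants or repeated variables. For each atom $q$ of $Q$, it contains a \emph{query view} $w_q$ with $\vars(w_q)=\vars(q)$. Its hypergraph is $\HG_\V$. Unless stated otherwise, tree projections are taken with respect to $\HG_\V$. A \emph{face} is a subset of $\vars(w)$ for some $w\in\V$, and $\F$ is the set of all faces.

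A database is \emph{legal} if $Q^{\DB}[\vars(q)]\subseteq w_q^{\DB}\subseteq q^{\DB}$ for every atom $q$. It is \emph{globally consistent}, written $\gc(\V,\DB,Q)$, if the first inclusion is always an equality. It is \emph{locally consistent}, written $\lc(\V,\DB)$, if all views are non-empty and any two have the same projection on their common variables.

For a face $O$, let $Q_O=Q\wedge\atom(O)$, where $\atom(O)$ has variable set $O$ and a fresh relation symbol. The face $O$ is \emph{tp-covered} if some core of $Q_O$ has a tree projection. In particular, $\emptyset$ is tp-covered exactly when some core of $Q$ has a tree projection.

\section{The Power of Combined Consistency}\label{sec:power}

Fix a query $Q$ and a view system $\V$. Let $X=\vars(Q)$ and $n=|X|\geq1$.

\subsection{Weightings and Consistency Properties}

A \emph{weighting} $\mu$ assigns an element $\mu_w(t)$ of an abelian group to each view $w$ and each $t\in w^{\DB}$. It is \emph{balanced} if, for all views $w,w'$ and all tuples $s$ over $T=\vars(w)\cap\vars(w')$,
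\[
\sum_{t\in w^{\DB},\ t[T]=s}\mu_w(t)\;=\sum_{t\in w'^{\DB},\ t[T]=s}\mu_{w'}(t).
\]

\begin{definition}\label{def:cc}
Let all views be non-empty in $\DB$. We say that $\DB$ is
\begin{itemize}
\item[--] \emph{semidefinite consistent} if it has a balanced weighting by non-zero vectors of a Euclidean space, in which distinct tuples of the same view get orthogonal vectors;
\item[--] \emph{cohomologically consistent} if, for every view $w$ and every $t\in w^{\DB}$, it has a balanced integer weighting with $\mu_w(t)=1$ and $\mu_w(t')=0$ for all $t'\neq t$;
\item[--] \emph{combined consistent}, written $\cc(\V,\DB)$, if it has both properties.
\end{itemize}
\end{definition}

The squared lengths of the vectors form a balanced weighting by positive reals. Hence semidefinite consistency includes the linear programming test.

\begin{fact}\label{fact:basic}
(1) Each of the first two properties entails local consistency.
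(2) The projections of a single tuple over $X$ onto the views are combined consistent.
(3) The viewwise union of two combined consistent databases is combined consistent.
\end{fact}

\begin{proof}
(1) If $t\in w^{\DB}$ has no match in $w'$, then the right-hand side of the balance equation for $s=t[T]$ is zero. The left-hand side is a non-empty sum of non-zero orthogonal vectors in the first case, and is $1$ for the weighting associated with $t$ in the second. (2) Give weight $1$ to every tuple. (3) Extend all weightings by zero. The integer weightings can be used as they are, and the two vector weightings are combined by an orthogonal direct sum.
\end{proof}

\begin{example}\label{ex:triangle}
Let $Q$ be $r_1(x,y)\wedge r_2(y,z)\wedge r_3(z,x)$, with its query views only. Over $\{0,1\}$, interpret $r_1$ and $r_2$ as equality and $r_3$ as inequality, and copy these relations into the views. This database is locally consistent and has no answer. The balance equations link its six tuples in one cycle, so all of them must get the same weight. Thus the usual counterexample to local consistency is neither semidefinite nor cohomologically consistent.\hfill$\lhd$
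\end{example}

It is convenient to have a relation for every face.

\begin{definition}
A \emph{system} $R$ consists of finite domains $D_x$, for $x\in X$, and non-empty relations $R_S\subseteq\prod_{x\in S}D_x$, for $S\in\F$, such that $R_S[T]=R_T$ whenever $T\subseteq S$. An \emph{assignment} is an element of $\prod_{x\in X}D_x$. The system is
\begin{itemize}
\item[--] \emph{regular} if, for all faces $T\subseteq S$, all tuples of $R_T$ have the same number of extensions in $R_S$;
\item[--] \emph{tree-like} if, for every assignment $g$, the hypergraph $\{S\in\F\mid g[S]\in R_S\}$ has a tree projection.
\end{itemize}
\end{definition}

Every locally consistent database defines a system, by $R_S=w^{\DB}[S]$ for any view $w$ containing $S$.

\subsection{From Tree Projections to Correct Answers\dots}

This direction is known. We recall its short proof.

\begin{lemma}[\cite{GS12}]\label{lem:easy}
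Assume $\lc(\V,\DB)$, and $w_q^{\DB}\subseteq q^{\DB}$ for all atoms $q$. If $O$ is tp-covered, then $w^{\DB}[O]\subseteq Q^{\DB}[O]$ for every view $w$ containing $O$.
\end{lemma}

\begin{proof}
Let $R$ be the system defined by $\DB$, and let $t\in R_O$. Take a core $Q'$ of $Q_O$ with a tree projection, and root a join tree of the latter at a hyperedge containing $O$. All hyperedges are faces. Extend $t$ to a tuple of $R$ at the root, and then choose at each child a tuple of $R$ that agrees with the one at its parent. These tuples merge into a tuple $g$ that satisfies all atoms of $Q'$ other than $\atom(O)$. Composing a retraction of $Q_O$ onto $Q'$ with $g$ gives an answer of $Q$ that extends $t$.
\end{proof}

\subsection{\dots and from Correct Answers to Tree Projections}

We first construct a regular tree-like system, then make it combined consistent, and finally turn it into a database for $Q$. Only the last step depends on the query.

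\medskip\noindent\textbf{A Regular Tree-Like System.}
During the construction, we keep an algebraic description of some pairs of values that cannot occur together.

\begin{definition}
A \emph{tester} of rank $r$ for a system $R$, over a finite field $\K$, consists of a function $\delta_{xy}:D_x\times D_y\to\K$ for each unordered pair $\{x,y\}$ of distinct variables, such that:
\begin{itemize}
\item[--] $\delta_{xy}(d,d')$ is a sum of at most $r$ products of the form $\alpha(d)\beta(d')$;
\item[--] $\delta_{xy}$ vanishes on $R_{\{x,y\}}$ whenever $\{x,y\}$ is a face.
\end{itemize}
We also write $\delta_{yx}(d',d)$ for $\delta_{xy}(d,d')$. For an assignment $g$, the graph $\Gamma(g)$ on $X$ has the edges $\{x,y\}$ with $\delta_{xy}(g(x),g(y))=0$.
\end{definition}

If $g[S]\in R_S$, then $S$ is a clique of $\Gamma(g)$. In view of Fact~\ref{fact:chordal}, we have to deal with cliques that are not faces and with chordless cycles.

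\begin{lemma}\label{lem:cliques}
There is a regular system with a tester of rank $2$ over the field $\K$ of size $2^{2^n}$, such that $|D_x|\leq|\K|^n$ for all $x$ and, for every assignment $g$, all cliques of $\Gamma(g)$ are faces.
\end{lemma}

\begin{proof}
Order $X$. Every non-face $N\subseteq X$ has at least two elements. A value for $x$ is a family of bits $b_x(N,y)$, indexed by the non-faces $N\ni x$ and the variables $y\in N-x$, such that $\sum_{y\in N-x}b_x(N,y)$ is odd exactly when $x=\min N$. Let $R_S$ consist of the tuples over $S$ with
\begin{equation}\label{eq:bits}
b_x(N,y)=b_y(N,x)\quad\text{for all non-faces }N\supseteq\{x,y\},
\end{equation}
for all distinct $x,y\in S$. When a tuple of $R_{S-x}$ is extended to $S$, the bits $b_x(N,y)$ with $y\in S$ are forced. Since $N\setminus S\neq\emptyset$, the other bits for $N$ can be chosen in exactly $2^{|N\setminus S|-1}$ ways. So $R$ is a regular system.

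Encode the bit vectors $(b_x(N,y))_N$ and $(b_y(N,x))_N$ by one injection into $\K$, and let $\delta_{xy}$ be the difference of the two codes. It vanishes exactly when~\eqref{eq:bits} holds. If a non-face $N$ were a clique of $\Gamma(g)$, then the sum of all bits $b_x(N,y)$ would be even by~\eqref{eq:bits}, and odd by the definition of the domains.
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $R$ be a regular system with a tester of rank $r\geq1$ over $\K$, and with $|D_x|\leq|\K|^n$ for all $x$. Put $p=r+1$ and $G=n^23^n$. There is a regular system $R'$ with a tester of rank $(1+2G)p-1$ over the extension $\K'$ of $\K$ of degree $1+Gp^n$, with $|D'_x|\leq|\K'|^n$, and with maps $D'_x\to D_x$, such that the following holds. If $g'$ is an assignment of $R'$ and $g$ is its image, then $\Gamma(g')\subseteq\Gamma(g)$, and the inclusion is proper if $\Gamma(g)$ is not chordal.
\end{lemma}

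\begin{proof}
A \emph{gadget} is a tuple $(y,z,W,\pi)$, where $y\neq z$ are variables, $\emptyset\neq W\subseteq X\setminus\{y,z\}$, and $\pi:W\to\{y,z\}$. There are at most $G$ gadgets.

\smallskip\emph{Labels.} Fix a gadget. For $v\in W$, let $E_v$ be a copy of $\K^p$, and write
\[
\delta_{v\pi(v)}(d,d')=\lambda_{v,d}(\psi_{v,d'}),
\]
where $\psi_{v,d'}\in E_v$ and $\lambda_{v,d}$ is a \emph{non-zero} linear form on $E_v$. The rank bound provides the first $r$ coordinates. The last coordinate is set to $1$ in $\lambda_{v,d}$ and to $0$ in $\psi_{v,d'}$.

For $U\subseteq W$, let $E_U=\bigotimes_{v\in U}E_v$. For $v\in U$, let $c_{v,d}:E_U\to E_{U-v}$ apply $\lambda_{v,d}$ to the factor $E_v$. Such contractions commute for distinct variables. For $d_y\in D_y$ and $d_z\in D_z$, put
\[
\tau(d_y,d_z)=\bigotimes_{v\in W}\psi_{v,d_{\pi(v)}}\in E_W .
\]
The gadget gives \emph{labels} $P_y,P_z\in E_W$ to $y$ and $z$, and a label $P_v\in E_{W-v}$ to each $v\in W$. Let $t\in R_S$. A choice of labels for the variables of $S\cap(W\cup\{y,z\})$ is \emph{admissible over $t$} if, for some $P\in E_W$, these labels are given by
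\begin{equation}\label{eq:labels}
P_y=P,\qquad P_v=c_{v,t(v)}P,\qquad
P_z=\begin{cases}P+\tau(t(y),t(z))&\text{if }y\in S,\\ P&\text{if }y\notin S.\end{cases}
\end{equation}
The admissible choices form an affine space $A(t)$.

\smallskip\emph{The new system.} For $T\subseteq S$, restriction maps $A(t)$ onto $A(t[T])$. This is clear from~\eqref{eq:labels}, except when $y\in S\setminus T$ and $z\in T$. In that case, let $\tau=\tau(t(y),t(z))$. For $v\in S\cap W$, both $v$ and $\pi(v)$ belong to $S$, so $\delta_{v\pi(v)}$ vanishes on $t$, and hence $c_{v,t(v)}\tau=0$. Therefore the labels given by $P$ over $t$ restrict to those given by $P+\tau$ over $t[T]$, as required.

Moreover, $|A(t)|$ depends only on $S$. If $S$ contains $y$ or $z$, it equals $|E_W|$. Otherwise, $A(t)$ is the image of a linear map on $E_W$ with kernel
\[
\bigotimes_{v\in W\cap S}\ker\lambda_{v,t(v)}\ \otimes\bigotimes_{v\in W\setminus S}E_v ,
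\]
whose dimension is $(p-1)^{|W\cap S|}p^{|W\setminus S|}$.

A value in $D'_x$ is a value $d_x\in D_x$ together with one label for each gadget involving $x$. The map $D'_x\to D_x$ forgets the labels. A tuple belongs to $R'_S$ if its image $t$ is in $R_S$ and, for each gadget, its labels are admissible over $t$. All fibers of a surjective affine map have the same size, so $R'$ is a regular system. Also, $|D'_x|\leq|\K|^{n+Gp^n}\leq|\K'|^n$.

\smallskip\emph{The new tester.} For each gadget, and each unordered pair of its variables, define a \emph{discrepancy}, which is a function of the two new values:
\[
\begin{array}{ll}
\varepsilon_{yz}=P_z-P_y-\tau(d_y,d_z),\\[1mm]
\varepsilon_{uv}=c_{v,d_v}P_u-P_v & \text{for } u\in\{y,z\},\ v\in W,\\[1mm]
\varepsilon_{uv}=c_{v,d_v}P_u-c_{u,d_u}P_v & \text{for } u,v\in W,\text{ taken in a fixed order}.
\end{array}
\]
By~\eqref{eq:labels}, discrepancies vanish on the tuples of $R'$.

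We pack all discrepancies of a pair into one element of $\K'=\K(\theta)$. Fix a bijection $\nu:X\to\{0,\dots,n-1\}$. Index the standard basis of $E_U$ by the tuples $(j_v)_{v\in U}$ with $0\leq j_v<p$. Let $\enc:E_U\to\K'$ be the $\K$-linear map sending such a basis element to $\theta^{\sum_v j_vp^{\nu(v)}}$. It is injective, its image lies in the span of $1,\theta,\dots,\theta^{p^n-1}$, and $\enc(P\otimes P')=\enc(P)\,\enc(P')$ for tensors over disjoint sets of variables. Number the gadgets $0,1,\dots$, and put
\[
\delta'_{uv}=\delta_{uv}(d_u,d_v)+\sum_i\theta^{1+ip^n}\,\enc(\varepsilon^{(i)}_{uv}),
\]
where $i$ ranges over the gadgets involving both $u$ and $v$. The summands use disjoint sets of powers of $\theta$, all below the degree of $\K'$. So $\delta'_{uv}$ vanishes exactly when $\delta_{uv}$ and all the discrepancies do. In particular, $\Gamma(g')\subseteq\Gamma(g)$.

Expanding $\lambda_{v,d_v}$ in coordinates writes $\enc(c_{v,d_v}P_u)$ as a sum of $p$ products, each of a function of $d_v$ and a function of $P_u$. By multiplicativity, $\enc(\tau(d_y,d_z))$ is a single product of a function of $d_y$ and a function of $d_z$. Each gadget thus contributes at most $\max(3,2p)=2p$ products, and the rank is at most $r+2Gp=(1+2G)p-1$.

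\smallskip\emph{Chordless cycles.} Let $y,v_1,\dots,v_j,z$ be a chordless cycle of $\Gamma(g)$, with $j\geq2$. Consider the gadget with $W=\{v_1,\dots,v_j\}$, $\pi(v_1)=z$, and $\pi(v_i)=y$ for $i\geq2$. No $v\in W$ is adjacent to $\pi(v)$ in $\Gamma(g)$. Let $\ell:E_U\to\K$ apply $\lambda_{v,g(v)}$ to every factor $E_v$. Then
\[
\ell\bigl(\tau(g(y),g(z))\bigr)=\prod_{v\in W}\delta_{v\pi(v)}\bigl(g(v),g(\pi(v))\bigr)\neq0 .
\]
Suppose that all edges of the cycle are in $\Gamma(g')$. Applying $\ell$ to the discrepancies along the path $y,v_1,\dots,v_j,z$ gives $\ell(P_y)=\ell(P_{v_1})=\dots=\ell(P_{v_j})=\ell(P_z)$. Applying it to $\varepsilon_{yz}$ then gives $\ell(\tau(g(y),g(z)))=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:treelike}
There is a regular tree-like system with domains of size $2^{2^{O(n^6)}}$.
\end{lemma}

\begin{proof}
Start with Lemma~\ref{lem:cliques}, and apply Lemma~\ref{lem:cycles} $M=\binom n2$ times. In round $i\geq0$ we have $p=3(1+2G)^i\leq2^{O(n^3)}$, so the field extension has degree $2^{O(n^4)}$. The last field therefore has degree $2^{O(n^6)}$ over $\mathbb{F}_2$, which gives the size bound.

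An assignment $g$ of the last system $R$ and its successive images determine graphs $\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_M=\Gamma(g)$. Some $\Gamma_i$ is chordal. Otherwise, all $M$ inclusions would be proper, and $\Gamma_M$ would have no edges and be chordal after all. By Fact~\ref{fact:chordal}, the maximal cliques of $\Gamma_i$ form an acyclic hypergraph. They are cliques of $\Gamma_0$, and hence faces. Every face $S$ with $g[S]\in R_S$ is a clique of $\Gamma_M$, and hence lies in one of them. So they form the required tree projection.
\end{proof}

\noindent\textbf{Dilution.}
The next operation takes many independent copies of a system, and lets each value take part in only a small fraction of them. Put $m=4^n$ and $I=[m]^X$.

\begin{definition}
The \emph{dilution} $R^*$ of a system $R$ is defined as follows. A value for $x$ is a pair $(a_x,e_x)$, consisting of a \emph{tag} $a_x\in[m]$ and a \emph{table} $e_x:\{\kappa\in I\mid\kappa_x=a_x\}\to D_x$. For a tuple $s=((a_x,e_x))_{x\in S}$ and $\kappa\in I$, let
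\[
S(\kappa)=\{x\in S\mid a_x=\kappa_x\},\qquad s^\kappa=(e_x(\kappa))_{x\in S(\kappa)} .
\]
We call $s^\kappa$ a \emph{layer} of $s$. The tuple $s$ belongs to $R^*_S$ if $s^\kappa\in R_{S(\kappa)}$ for all $\kappa\in I$.
\end{definition}

Once the tags are fixed, a tuple of $R^*_S$ amounts to a free choice of one layer in $R_{S(\kappa)}$ for each $\kappa$.

\begin{lemma}\label{lem:dilution}
If $R$ is a regular tree-like system, then so is $R^*$.
\end{lemma}

\begin{proof}
Restricting a tuple restricts its layers. A tuple of $R^*_{S-x}$ has
\[
\sum_{a_x\in[m]}\ \prod_{\kappa:\ \kappa_x=a_x}\frac{|R_{S(\kappa)}|}{|R_{S(\kappa)-x}|}
\]
extensions in $R^*_S$. This number is positive. It does not depend on the tuple because, for each $T\subseteq S$, the number of indices $\kappa$ with $S(\kappa)=T$ does not depend on the tags. So $R^*$ is a regular system.

Given an assignment $g^*=((a_x,e_x))_{x\in X}$, take $\kappa=(a_x)_{x\in X}$ and $g(x)=e_x(\kappa)$. If $g^*[S]\in R^*_S$, then its layer $g[S]$ is in $R_S$. Hence a tree projection for $g$ is also one for $g^*$.
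\end{proof}

Consider a family of functions $\mu_S$ from $R^*_S$ to an abelian group, indexed by faces. For $T\subseteq S$, the \emph{marginal} $\mu_S[T]$ maps $t\in R^*_T$ to the sum of $\mu_S$ over the extensions of $t$. The family is \emph{coherent} if $\mu_S[T]=\mu_T$ whenever $T\subseteq S$.

\begin{lemma}\label{lem:vectors}
If $R$ is regular, then $R^*$ has a coherent family $(\mu_S)_{S\in\F}$ with values in a Euclidean space such that, for each $S$, the vectors $\mu_S(s)$ are non-zero and pairwise orthogonal.
\end{lemma}

\begin{proof}
Let $L_S$ be the space of real functions on $R^*_S$, with inner product $\E[fh]$ under the uniform distribution. As shown above, $R^*$ is regular, so $L_T$ is isometrically a subspace of $L_S$ for $T\subseteq S$.

\smallskip\emph{Claim.} Let $x\in T\subseteq S\in\F$. If $f\in L_T$ is orthogonal to $L_{T-x}$, and $h\in L_{S-x}$, then $|\E[fh]|\leq m^{-1/2}\|f\|\,\|h\|$.

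\smallskip
Let $s$ be uniform in $R^*_S$, and put $U=S-x$. The tags of $s$ are independent and uniform. Given the tags, the layers are independent and uniform. By regularity of $R$, for any $S'\subseteq S$ the layers of $s[S']$ are then uniform as well. Consequently, the tags outside $S'$ are independent of $s[S']$.

For $b\in[m]$, let $f_b=\E[f\mid s[U],\,a_x=b]$, viewed as a function of $s[U]$. Since $a_x$ is uniform and independent of $s[U]$, we have
\[
\bar f:=\E[f\mid s[U]]=\frac1m\sum_b f_b
\qquad\text{and}\qquad
\frac1m\sum_b\E[f_b^2]\leq\E[f^2],
\]
the latter by Jensen's inequality. Let $\xi$ consist of $s[T-x]$ and the tags on $S\setminus T$. These tags are independent of $s[T]$, so
\[
\E[\bar f\mid\xi]=\E[f\mid\xi]=\E[f\mid s[T-x]]=0 .
\]
Given $s[U]$ and $a_x=b$, the table of $x$ is obtained by extending, independently and uniformly, the layers $s[U]^\kappa$ with $\kappa_x=b$. As $f$ depends only on $s[T-x]$ and on the value of $x$, the function $f_b$ depends only on $\xi$ and on those layers. Given $\xi$, the layers of $s[U]$ are independent, each being a uniform extension of the corresponding layer of $s[T-x]$. Distinct $b$ use disjoint sets of layers, so $f_1,\dots,f_m$ are independent given $\xi$. It follows that
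\[
\E[\bar f^2]=\E[\mathrm{Var}(\bar f\mid\xi)]
=\frac1{m^2}\sum_b\E[\mathrm{Var}(f_b\mid\xi)]\leq\frac1m\,\E[f^2].
\]
Since $\E[fh]=\E[\bar fh]$, the claim follows from the Cauchy--Schwarz inequality.

\smallskip
Let $N_T$ be the orthogonal complement of $\sum_{x\in T}L_{T-x}$ in $L_T$. By induction, $L_S=\sum_{T\subseteq S}N_T$. On the external direct sum $N=\bigoplus_{T\in\F}N_T$, define a symmetric bilinear form $B$ as follows. For $f\in N_T$ and $h\in N_{T'}$, let $B(f,h)$ be their inner product in $L_{T\cup T'}$ if $T\cup T'$ is a face, and $0$ otherwise.

If $T\neq T'$, then $|B(f,h)|\leq2^{-n}\|f\|\,\|h\|$. Indeed, if $T\cup T'$ is a face, we may assume by symmetry that there is some $x\in T\setminus T'$, and apply the claim with $S=T\cup T'$. For every non-zero $f=(f_T)_{T\in\F}\in N$ we get
\[
B(f,f)\geq\sum_T\|f_T\|^2-2^{-n}\sum_{T\neq T'}\|f_T\|\,\|f_{T'}\|
\geq\Bigl(1-\frac{|\F|-1}{2^n}\Bigr)\sum_T\|f_T\|^2>0 .
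\]
So $(N,B)$ is a Euclidean space. For each face $S$, the summation map $\bigoplus_{T\subseteq S}N_T\to L_S$ is onto and preserves the inner product, and hence is bijective. Let $\iota_S$ be its inverse. Then $\iota_S$ extends $\iota_T$ for $T\subseteq S$.

Put $\mu_S(s)=\iota_S(\mathbf{1}_s)$, where $\mathbf{1}_s$ is the indicator function of $s$. These vectors are non-zero and orthogonal. The family is coherent because, for $t\in R^*_T$, the function $\mathbf{1}_t\in L_S$ is the sum of the indicators of the extensions of $t$.
\end{proof}

\begin{lemma}\label{lem:integers}
For every system $R$, every face $S_0$, and every $t\in R^*_{S_0}$, there is a coherent integer family $(\mu_S)_{S\in\F}$ on $R^*$ with $\mu_{S_0}=\mathbf{1}_t$.
\end{lemma}

\begin{proof}
We use reduced simplicial homology over $\Z$. All complexes contain the empty simplex. Call a complex \emph{$j$-trivial} if its reduced homology vanishes in all degrees at most $j$; for $j\leq-2$ this is no condition. The Mayer--Vietoris sequence gives:
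\begin{itemize}
\item[(MV)] the union of two $j$-trivial complexes with $(j-1)$-trivial intersection is $j$-trivial.
\end{itemize}
Fix a face $S=\{x_0,\dots,x_d\}$. Let $\Delta$ be the complex whose simplices are the tuples in $R^*_T$, for $T\subseteq S$, viewed as sets of variable--value pairs. We first show that $\Delta$ is $(d-1)$-trivial.

\smallskip\emph{Boxes.} The \emph{box} with \emph{sides} $J_x\subseteq[m]$, for $x\in S$, is the complex of all tuples $(a_x)_{x\in T}$ with $T\subseteq S$ and $a_x\in J_x$. If all sides are non-empty, it is a join of $d+1$ non-empty discrete sets, and hence is $(d-1)$-trivial. Intersections of boxes are boxes.

Let $j\leq d-1$, and let $B_1,\dots,B_l$, with $l\geq1$, be boxes such that every intersection of at most $j+2$ of them has non-empty sides. Then their union is $j$-trivial. This is clear if $j\leq-2$ or $l=1$. Otherwise, by induction on $l$, the complex $\bigcup_{i<l}B_i$ is $j$-trivial and $\bigcup_{i<l}(B_i\cap B_l)$ is $(j-1)$-trivial, and (MV) applies. Taking $j=d-1$ and using $d+1\leq n<m$, we obtain:
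\begin{itemize}
\item[(B)] a union of one or more boxes, all of whose sides have at least $m-1$ elements, is $(d-1)$-trivial.
\end{itemize}

\emph{Covering $\Delta$.} For $\eta=(\eta_\kappa)_{\kappa\in I}\in(R_S)^I$, let $\Sigma_\eta$ consist of all tuples over subsets of $S$ whose tables satisfy $e_x(\kappa)=\eta_\kappa(x)$. Such a tuple belongs to $\Delta$, and is determined by its tags, which are arbitrary. So $\Sigma_\eta$ is a copy of the box with all sides equal to $[m]$. These subcomplexes cover $\Delta$, because every layer extends to a tuple of $R_S$.

Order $R_S$ and $I$, and order the families $\eta$ lexicographically. Let $s\in\Sigma_\eta$ be a tuple over $T$ with tags $(a_x)_{x\in T}$. It belongs to $\Sigma_{\eta'}$ exactly when $\eta'_\kappa$ and $\eta_\kappa$ agree on $T(\kappa)$ for all $\kappa$. Hence $s$ belongs to an earlier $\Sigma_{\eta'}$ exactly when there are $\kappa\in I$ and $u\in R_S$ such that $u<\eta_\kappa$ and $u$ agrees with $\eta_\kappa$ on $T(\kappa)$. For one direction, look at the first index where $\eta'$ and $\eta$ differ; for the other, change $\eta$ at $\kappa$ only.

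For fixed $\kappa$ and $u$, this agreement says that $a_x\neq\kappa_x$ for all $x\in T$ with $u(x)\neq\eta_\kappa(x)$. This describes a box whose sides have at least $m-1$ elements. If $\eta$ is not the first family, at least one pair $(\kappa,u)$ with $u<\eta_\kappa$ exists. By (B), $\Sigma_\eta$ then meets the union of its predecessors in a $(d-1)$-trivial complex. Adding the $\Sigma_\eta$ in order and using (MV), we conclude that $\Delta$ is $(d-1)$-trivial.

\smallskip\emph{The integer family.} Put $\mu_T=\mathbf{1}_{t[T]}$ for $T\subseteq S_0$, and treat the other faces in order of size. When $S=\{x_0,\dots,x_d\}$ is reached, a coherent family is already defined on its proper subsets. Orient the simplices of $\Delta$ by the order $x_0<\dots<x_d$. By coherence, the $(d-1)$-chain $\sum_i(-1)^i\mu_{S-x_i}$ is a cycle: in its boundary, each $\mu_{S-x_i-x_j}$ occurs twice, with opposite signs. It is therefore the boundary of a $d$-chain, that is, of an integer function $\mu_S$ on $R^*_S$. This boundary is $\sum_i(-1)^i\mu_S[S-x_i]$. Summands with different $i$ live on different simplices, so $\mu_S[S-x_i]=\mu_{S-x_i}$ for all $i$. Thus the family remains coherent.
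\end{proof}

\noindent\textbf{From Systems to Databases.}
It remains to handle self-joins. As in~\cite{GS12}, we let each value remember its variable and then argue with cores.

\begin{theorem}\label{thm:universal}
For every query $Q$ with $n$ variables and every view system $\V$, there is a legal database $\DB$, with at most $2^{2^{O(n^6)}}$ constants besides those of $Q$, such that:
\begin{enumerate}
\item[(1)] $\cc(\V,\DB)$ holds;
\item[(2)] $w^{\DB}[O]\not\subseteq Q^{\DB}[O]$ for every face $O$ that is not tp-covered and every view $w$ containing $O$;
\item[(3)] if no core of $Q$ has a tree projection, then $Q^{\DB}=\emptyset$ and every view has at most $2^{2^{O(n^6)}}$ tuples.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R$ now denote the dilution of the system of Lemma~\ref{lem:treelike}. It is tree-like by Lemma~\ref{lem:dilution}. Dilution turns a domain of size $c$ into one of size $mc^{m^{n-1}}$, so the domains $D_x$ of $R$ have size $2^{2^{O(n^6)}}$. Rename the values so that these domains are pairwise disjoint and contain no constant of $Q$.

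For each atom $q$ and each $t\in R_{\vars(q)}$, put into $\DB$ the fact $t(q)$ obtained by substituting $t$ in $q$. These facts determine $Q^{\DB}$. For each view $w$, put
\[
w^{\DB}=R_{\vars(w)}\cup Q^{\DB}[\vars(w)] .
\]
This database is legal. A coherent family yields a balanced weighting, so the relations $R_{\vars(w)}$ are combined consistent by Lemmas~\ref{lem:vectors} and~\ref{lem:integers}. By Fact~\ref{fact:basic}, adding the projections of the answers preserves this property. This proves~(1).

For (2), as $R_O\neq\emptyset$, it suffices to show that $O$ is tp-covered whenever some answer $h$ has $h[O]\in R_O$. Let $\sigma$ send each value of $D_x$ to $x$, and fix the constants of $Q$. Then $\sigma(t(q))=q$ for each fact $t(q)$. So $f=\sigma\circ h$ is an endomorphism of $Q$. It fixes $O$ pointwise, and is therefore an endomorphism of $Q_O$.

Take a core $Q'$ of $Q_O$ and a retraction $\rho$ onto it. The restriction of $\rho\circ f$ to $Q'$ is an automorphism. Hence the restriction $f_0$ of $f$ to $Q'$ is injective and sends variables to variables. Its image $Q''$ is isomorphic to $Q'$, and so it is a core of $Q_O$.

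Put $g=h\circ f_0^{-1}$ on $\vars(Q'')$. Then $\sigma(g(x))=x$, that is, $g(x)\in D_x$. Also, $g[O]=h[O]\in R_O$. For any other atom $q$ of $Q''$, $g(q)$ is a fact of $\DB$, say $t(q')$. Applying $\sigma$ gives $q=q'$, and thus $g[\vars(q)]=t\in R_{\vars(q)}$. Extend $g$ arbitrarily to an assignment. Since $R$ is tree-like, $\HG_{Q''}$ has a tree projection. This proves~(2).

For $O=\emptyset$, the same argument shows that the existence of an answer yields a core with a tree projection. So, under the hypothesis of (3), $Q^{\DB}=\emptyset$ and $w^{\DB}=R_{\vars(w)}$. This relation has at most $(\max_x|D_x|)^n$ tuples.
\end{proof}

\noindent\textbf{The Characterization.}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $Q$ be a query, $\V$ a view system, and $O$ a face. These conditions are equivalent:
\begin{enumerate}
\item[(1)] On every legal database with $\cc(\V,\DB)$, all views $w$ containing $O$ satisfy $w^{\DB}[O]\subseteq Q^{\DB}[O]$.
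\item[(2)] The same holds on every legal database with $\lc(\V,\DB)$.
\item[(3)] $O$ is tp-covered.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:easy} gives $(3)\Rightarrow(2)$, Fact~\ref{fact:basic} gives $(2)\Rightarrow(1)$, and Theorem~\ref{thm:universal} gives $(1)\Rightarrow(3)$.
\end{proof}

Taking $O=\emptyset$, and then $O=\vars(q)$ for each atom $q$, we obtain the versions for the decision problem and for global consistency.

\begin{corollary}\label{cor:decision}
$\cc(\V,\DB)$ entails $Q^{\DB}\neq\emptyset$ on all legal databases if and only if some core of $Q$ has a tree projection.
\end{corollary}

\begin{corollary}\label{cor:global}
$\cc(\V,\DB)$ entails $\gc(\V,\DB,Q)$ on all legal databases if and only if $\vars(q)$ is tp-covered for every atom $q$ of $Q$.
\end{corollary}

The same statements follow for every property that lies between $\cc$ and $\lc$. This includes semidefinite consistency alone and cohomological consistency alone.

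\begin{remark}\label{rem:singleton}
Negative weights are essential. Suppose that, in cohomological consistency, we asked for non-negative real weights in place of integers. For the query of Example~\ref{ex:triangle}, select a tuple $(a,b)$ over $\{x,y\}$. Any value $c$ of $z$ with positive marginal weight then completes it to an answer, although there is no tree projection. So the theorem does not extend to singleton linear programming tests, such as the one used in CLAP~\cite{CLAP}.
\end{remark}

\section{Application to Decomposition Methods}\label{sec:methods}

In a decomposition method, the views are computed from the query relations. We consider the two standard choices, for $k\geq1$.

\medskip\noindent\textbf{Generalized Hypertree Decompositions.} The method $hw_k$ has one view for each non-empty set of at most $k$ atoms, initialized with the join of these atoms.

\medskip\noindent\textbf{Tree Decompositions.} The method $tw_{k-1}$ applies to queries whose atoms have at most $k$ variables. It has the query views, initialized with $q^{\DB}$, and one view for each set $S$ of at most $k$ variables. The latter is initialized with the tuples over $S$ that satisfy all atoms whose variables lie in $S$.

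\medskip
By Fact~\ref{fact:basic}, if the initial views contain some combined consistent family of subrelations, then they contain a largest one. In this case, we say that the \emph{combined test accepts}. It always accepts when $Q$ has an answer, again by Fact~\ref{fact:basic}. It \emph{decides} $Q$ if, on every database, it accepts only when $Q$ has an answer.

\begin{theorem}\label{thm:methods}
Let $Q$ be a query and $k\geq1$.
\begin{enumerate}
\item[(1)] The combined test for $hw_k$ decides $Q$ if and only if the core of $Q$ has generalized hypertree width at most $k$.
\item[(2)] If all atoms have at most $k$ variables, then the combined test for $tw_{k-1}$ decides $Q$ if and only if the core of $Q$ has treewidth less than $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
As observed in~\cite{GS12}, in both cases the width condition holds exactly when some core $Q'$ has a tree projection with respect to the views of the method. The width condition clearly gives such a projection. Conversely, delete from a tree projection all variables outside $Q'$, which preserves acyclicity. This settles case (2). In case (1), note in addition that $\vars(q)\cap\vars(Q')\subseteq\vars(\rho(q))$ for every atom $q$, where $\rho$ is a retraction onto $Q'$. So each remaining hyperedge is covered by at most $k$ atoms of $Q'$.

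If some core has a tree projection and the test accepts, then Lemma~\ref{lem:easy}, applied to the consistent subrelations with $O=\emptyset$, gives an answer. If no core has one, take the database of Theorem~\ref{thm:universal}, which has no answer. By legality and local consistency, each tuple of each of its views satisfies all atoms whose variables lie in that view. So these views are subrelations of those computed by the method, and the test accepts.
\end{proof}

The cohomological $k$-consistency algorithm~\cite{OC} accepts when the partial solutions on at most $k$ variables contain a locally and cohomologically consistent family (see also~\cite{CGP}). It accepts whenever the combined test for $tw_{k-1}$ does, and Lemma~\ref{lem:easy} applies whenever it accepts. Hence:

\begin{corollary}
If all atoms of $Q$ have at most $k$ variables, then cohomological $k$-consistency decides $Q$ on all databases if and only if the core of $Q$ has treewidth less than $k$.
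\end{corollary}

\section{The Size of Counterexamples}\label{sec:size}

We now show that doubly exponential size cannot be avoided in Theorem~\ref{thm:universal}, even if only local consistency is required.

Fix $k\geq1$. The variables are $U$, the pairs $\bA_i=\{A_i,A'_i\}$ for $0\leq i\leq k$, and the pairs $\bB_i=\{B_i,B'_i\}$ and $\bC_i=\{C_i,C'_i\}$ for $1\leq i\leq k$. Define nested paths, with $\Pi_i$ running from $A_i$ to $A'_i$, by
\[
\Pi_0=A_0,\,U,\,A'_0,\qquad
\Pi_i=A_i,\,B_i,\,C_i,\ \Pi_{i-1},\ C'_i,\,B'_i,\,A'_i .
\]
The query $Q_k$ has one binary atom for each edge of $\Pi_k$, and one for the closing edge $\{A_k,A'_k\}$. All its relation symbols are distinct. It is a cycle on $6k+3$ variables, and it is its own core.

Put $Z_i=\bigcup_{j>i}\bB_j$, so that $Z_k=\emptyset$ and $Z_{i-1}=Z_i\cup\bB_i$. Besides the query views, $\V_k$ has views over $Z_0\cup\{A_0,U\}$ and $Z_0\cup\{U,A'_0\}$ and, for $1\leq i\leq k$, views over
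\begin{align*}
V_i^1&=Z_i\cup\bA_i\cup\bB_i\cup\bC_i,\\
V_i^2&=Z_i\cup\bA_i\cup\bC_i\cup\bA_{i-1},\\
V_i^3&=Z_i\cup\bA_i\cup\bB_i\cup\bA_{i-1}.
\end{align*}
Each query view is contained in one of these $3k+2$ views.

\begin{lemma}\label{lem:notp}
$\HG_{Q_k}$ has no tree projection with respect to $\HG_{\V_k}$.
\end{lemma}

\begin{proof}
Otherwise, by Fact~\ref{fact:chordal}, the cycle $Q_k$ is contained in a chordal graph $\Gamma$ whose cliques are faces. We use the following property of chordal graphs:
\begin{itemize}
\item[$(*)$] if two nodes are joined by two paths whose interiors are non-empty, disjoint, and not linked by any edge, then the two nodes are adjacent.
\end{itemize}
Indeed, if they were not, shortest paths through the two interiors would form a chordless cycle of length at least four.

We show by downward induction that $A_i$ and $A'_i$ are adjacent. This holds for $i=k$. Assume it for some $i\geq1$, and let $Y$ be the interior of $\Pi_{i-1}$. No view meets both $Y$ and $\bA_i\cup\bC_i$, so $\Gamma$ has no edge between these sets.

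Suppose that $B_i$ has a neighbor in $Y$. Then $B_i$ and $A_{i-1}$ are joined through $C_i$ and also through $Y$, so they are adjacent by $(*)$. This makes $\{B_i,C_i,A_{i-1}\}$ a clique, but it is not a face. So $B_i$ has no neighbor in $Y$, and by symmetry neither does $B'_i$. Now apply $(*)$ to $\Pi_{i-1}$ and to the path
\[
A_{i-1},\,C_i,\,B_i,\,A_i,\,A'_i,\,B'_i,\,C'_i,\,A'_{i-1}.
\]
It follows that $A_{i-1}$ and $A'_{i-1}$ are adjacent.

In the end, $\{A_0,U,A'_0\}$ is a clique. It is not a face, a contradiction.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\DB$ be legal and locally consistent for $Q_k$ and $\V_k$. If the query view over $\bA_k$ has fewer than $2^{2^k}$ tuples, then $Q_k^{\DB}\neq\emptyset$.
\end{lemma}

\begin{proof}
Let $R$ be the system defined by $\DB$. Call a tuple over a face $S$ \emph{valid} if it is in $R_S$. Restrictions of valid tuples are valid, and every valid tuple has a valid extension to each larger face. For tuples $\omega,\omega'$ over $\bA_i$, write $\omega\to_i\omega'$ if some tuple over the variables of $\Pi_i$ is valid on every edge of $\Pi_i$, and maps $A_i$ to $\omega(A_i)$ and $A'_i$ to $\omega'(A'_i)$.

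\smallskip\emph{Claim.} Let $0\leq i\leq k$, and let $\zeta$ be a valid tuple over $Z_i$. There is a sequence of $2^{2^i}$ tuples $\omega_j$ over $\bA_i$, not necessarily distinct, such that each $(\zeta,\omega_j)$ is valid, and $\omega_j\to_i\omega_{j'}$ whenever $j<j'$.

\smallskip
For $i=0$, extend $\zeta$ to a valid tuple $(\zeta,a,u)$ over $Z_0\cup\{A_0,U\}$, and extend $(\zeta,u)$ to a valid tuple $(\zeta,u,a')$ over $Z_0\cup\{U,A'_0\}$. The set $Z_0\cup\bA_0\subseteq V^3_1$ is a face. Extend $(\zeta,a)$ and $(\zeta,a')$ to valid tuples $(\zeta,\omega_1)$ and $(\zeta,\omega_2)$ over it. The values $a,u,a'$ show that $\omega_1\to_0\omega_2$.

Let $i\geq1$ and $N=2^{2^{i-1}}$. Extend $\zeta$ to a valid tuple over $Z_{i-1}$, and let $\alpha_1,\dots,\alpha_N$ be the sequence over $\bA_{i-1}$ given by induction. For each $j\in[N]$, make the following choices in order.
\begin{enumerate}
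\item[(i)] Using $V^2_i$, choose $\gamma_j$ over $\bC_i$ such that $(\zeta,\gamma_j,\alpha_j)$ is valid.
\item[(ii)] Using $V^1_i$, choose $\beta_j$ over $\bB_i$ such that $(\zeta,\beta_j,\gamma_j)$ is valid.
\item[(iii)] Apply the induction hypothesis to $(\zeta,\beta_j)$, obtaining a sequence $\alpha_{j1},\dots,\alpha_{jN}$ over $\bA_{i-1}$.
\item[(iv)] Using $V^3_i$, choose for each $l\in[N]$ a tuple $\omega_{jl}$ over $\bA_i$ such that $(\zeta,\omega_{jl},\beta_j,\alpha_{jl})$ is valid.
\end{enumerate}
Order the $N^2=2^{2^i}$ tuples $\omega_{jl}$ lexicographically by their indices.

Say that a tuple $\omega$ over $\bA_i$ \emph{reaches} a tuple $\alpha$ over $\bA_{i-1}$ if $(\omega,\beta)$, $(\beta,\gamma)$, and $(\gamma,\alpha)$ are valid for some $\beta$ over $\bB_i$ and $\gamma$ over $\bC_i$. If $\omega$ reaches $\alpha$, $\omega'$ reaches $\alpha'$, and $\alpha\to_{i-1}\alpha'$, then $\omega\to_i\omega'$. To see this, use the first chain of tuples for $A_i,B_i,C_i$ and the second for $A'_i,B'_i,C'_i$.

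The tuple $\omega_{jl}$ reaches $\alpha_j$, through $\beta_j$ and $\gamma_j$. Hence $\omega_{jl}\to_i\omega_{j'l'}$ whenever $j<j'$. It also reaches $\alpha_{jl}$: extend the valid tuple $(\omega_{jl},\alpha_{jl})$ by some $\gamma$ using $V^2_i$, and then extend $(\omega_{jl},\gamma)$ by some $\beta$ using $V^1_i$. Hence $\omega_{jl}\to_i\omega_{jl'}$ whenever $l<l'$. This proves the claim.

\smallskip
Apply the claim with $i=k$ and the empty tuple $\zeta$. As $|R_{\bA_k}|<2^{2^k}$, some tuple $\omega$ occurs twice in the sequence, so $\omega\to_k\omega$. The witness is valid on all edges of $\Pi_k$, and equals the valid tuple $\omega$ on the closing edge. Since $\DB$ is legal, it is an answer.
\end{proof}

\begin{theorem}\label{thm:size}
For every $k\geq1$, there is a legal, combined consistent database for $Q_k$ and $\V_k$ that has no answer and has at most $2^{2^{O(k^6)}}$ tuples. Every legal, locally consistent database for $Q_k$ and $\V_k$ that has no answer has at least $2^{2^k}$ tuples in one of the query relations.
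\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:notp} and Theorem~\ref{thm:universal}. The second follows from Lemma~\ref{lem:large}, because $w_q^{\DB}\subseteq q^{\DB}$ for the atom $q$ over $\bA_k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Tree projections of cores were known to describe the power of semijoins over views. We have shown that they also describe the power of semidefinite and cohomological consistency, even when the two are used together. These tests refute more databases, but on the same views they are correct for no additional query. We have also shown that the smallest database witnessing the absence of a tree projection has doubly exponential size in the worst case.

Three problems remain. The inner exponents of our bounds, $\Omega(n)$ and $O(n^6)$, do not match. The lower bound uses views of growing arity, and we do not know whether singly exponential counterexamples always exist when the arity is bounded. Finally, Remark~\ref{rem:singleton} shows that singleton linear programming tests go beyond tree projections, and it would be interesting to find the structural notion that captures them.

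\end{document}
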